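# Exact Optimality of Block Appointment Scheduling under Analytic Patient Unpunctuality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-server appointment model of Lipscomb, Liu and Kulkarni, in which statistically identical patients arrive early or late and are turned away after closing time. Those authors observed numerically that the fluid approximation books patients in blocks when unpunctuality is normal. We prove that the stochastic problem itself does so. Assume their heavy traffic scaling, with general service times of bounded coefficient of variation, and an unpunctuality density that extends analytically and integrably to a strip. Then every exactly optimal schedule uses a number of distinct appointment times that is bounded independently of the number of patients.

We obtain two further results when the reward per patient is at most the overtime cost of one mean service. For centered normal unpunctuality with small standard deviation $\sigma$ and session length $T$, the number of blocks in all sufficiently large systems is of order $(T/\sigma)^{4/3}$. For centered Laplace unpunctuality of small scale, the number of distinct appointment times tends to infinity.

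## 1 Introduction

Outpatient clinics often give one appointment time to a whole group of patients. If patients are punctual, this is wasteful in a large clinic, because the group arrives at once and most of it waits. The asymptotically optimal schedules for punctual patients space appointments evenly, apart from a possible block at closing time [2].

Lipscomb, Liu and Kulkarni [15] added unpunctuality to this problem. They approximated the resulting queueing control problem (QCP) by a fluid control problem (FCP), which they solved numerically. Laplace unpunctuality gave nearly uniform schedules, but normal unpunctuality gave a few large blocks. They reported the blocks as unexpected. Their observation raises three questions. Do the blocks belong to the stochastic problem, or only to its approximation? What produces them? How many are there?

A fluid limit cannot settle the first question. It does not distinguish a block from a narrow cluster of distinct times, and it ignores a vanishing fraction of the patients. We therefore work with exact optimizers of the QCP. Under the heavy traffic scaling of [15], our contribution is threefold.

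1. For analytic unpunctuality (Assumption 4.2), optimal schedules have a bounded number of distinct appointment times, however many patients are booked. The same holds for locally optimal schedules whose load is bounded (Theorem 4.6).
2. For centered normal unpunctuality with small standard deviation $\sigma$, and a reward no larger than the overtime cost of one mean service, the FCP has a unique solution, with $\Theta((T/\sigma)^{4/3})$ blocks. In large systems an exact optimizer has at least as many blocks and at most three more (Theorem 4.8).
3. Under the same cost condition, centered Laplace unpunctuality of small scale forces the number of distinct times to infinity (Theorem 4.10). So analyticity cannot be weakened to continuity.

The first result rests on two facts. In a crowd of unpunctual patients, the effects of moving a few appointments are almost additive. At the same time, the cost is exactly symmetric in the patients. A divided-difference argument turns approximate additivity and exact symmetry into exact coincidence of appointment times. This argument applies beyond the single-server queue (Proposition 4.7).

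## 2 Brief Literature Review

The analysis of appointment systems goes back to Bailey [3], and that of unpunctuality to White and Pike [17]. Fries and Marathe [9] optimize within a prescribed class of block schedules. Klassen and Yoogalingam [12] find by simulation optimization that blocks help when patients are unpunctual. Armony, Atar and Honnappa [2] treat punctual patients with no-shows at the fluid and diffusion scales. The closest work is [15], from which we take the model, the scaling and the FCP. We know of no earlier proof that unpunctuality bounds the number of blocks in either the FCP or the QCP.

Extrema with few distinct coordinates are classical for symmetric multiaffine functions; see Hoeffding [10] and Kovačec, Kuhlmann and Riener [13]. There the number of distinct values is governed by algebraic structure that our cost lacks. The idea that one individual is hard to detect in a shuffled crowd is familiar in differential privacy [7].

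The FCP resembles the capacity problem for the amplitude-constrained Gaussian channel. Smith [16] used analyticity to show that the optimal input is discrete, and Dytso et al. [5] bounded its support by counting zeros. We use both ideas. A $4/3$ exponent for that support was derived heuristically by Abbott and Machta [1]. Firdaus, Barletta and Dytso [8] proved the lower bound, and Fan et al. [6] and Li [14] proved the full asymptotics.

Those theorems do not apply here, because our optimality conditions couple two unknown measures: the schedule, and a multiplier supported where the queue is empty. Our lower bound in Theorem 4.8 has the same strategy as [6, 8], a weighted commutator estimate followed by a band-limited test. For the upper bound we compare the optimizer with explicit test schedules and average over their phase. Comparisons with reflections and translates of the optimizer appear in [6, 14].

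## 3 Queueing Model

A clinic operates on $[0,T]$. A schedule $a=(a_1,\dots,a_m)\in[0,T]^m$ specifies a number $m\ge0$ of patients and their appointment times. Patient $j$ arrives at $T_j=a_j+U_j$. The arrival times are independent, and $T_j$ has density $p(\cdot,a_j)$.

One doctor starts at time $0$ and serves patients in order of arrival. Patients arriving after $T$ are not admitted. Service times are i.i.d. copies of a variable $\nu$ with mean $1/\mu$, independent of the arrivals.

Let $E(T)$ be the number admitted and $Q(t)$ the number present at time $t$. Let $I(t)$ be the idle time in $[0,t]$ and $O(T)$ the overtime. The QCP is to minimize

$$\mathcal C(a)=\mathbb E\Big[c_w\int_0^\infty Q(t)\,dt+c_iI(T)+c_oO(T)-rE(T)\Big]$$

over $m$ and $a$, where $c_w>0$ and $c_i,c_o,r\ge0$. This is the negative of the profit in [15].

Let $K(a)$ be the number of distinct values among $a_1,\dots,a_m$, that is, the number of blocks. We call $a$ *stationary* if $\partial\mathcal C/\partial a_j=0$ whenever $0<a_j<T$. Under Assumption 4.2 below, $\mathcal C$ is smooth, so every local minimizer for fixed $m$ is stationary.

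## 4 Asymptotic Framework

We consider systems indexed by $n$, with $T$ and $p$ fixed.

**Assumption 4.1 (Heavy traffic).** We have $\sup_n n^2\,\mathbb E[(\nu^n)^2]<\infty$, and

$$\frac{\mu^n}{n}\to\bar\mu>0,\quad r^n\to\bar r\ge0,\quad c_w^n\to\bar c_w>0,\quad \frac{c_i^n}{n}\to\bar c_i>0,\quad \frac{c_o^n}{n}\to\bar c_o\ge0 .$$

**Assumption 4.2 (Analytic unpunctuality).**

(i) Each $p(\cdot,a)$ is positive almost everywhere, and $a\mapsto p(\cdot,a)$ is a real analytic map from $[0,T]$ to $L^1(\mathbb R)$.

(ii) Let $\varphi$ have bounded variation and be constant on $(-\infty,0)$ and on $(T,\infty)$. If $\int\varphi(t)p(t,a)\,dt$ does not depend on $a$, then $\varphi$ is constant almost everywhere.

Part (ii) excludes degenerate cases, such as patients who ignore their appointments. For time-homogeneous unpunctuality it is automatic.

**Proposition 4.3.** *Assumption 4.2 holds if $p(t,a)=f(t-a)$, where $f$ extends holomorphically to a strip $|\operatorname{Im}z|<y_0$ and $\sup_{|y|<y_0}\int|f(x+iy)|\,dx<\infty$. It also holds for the parametric drift example of [15], in which $T=1$ and $U_j\sim N(-0.1a_j,(0.2-0.15a_j)^2)$.*

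This covers the normal, logistic and Student laws, finite normal mixtures, and every Gaussian kernel density estimate.

### 4.1 Fluid Control Problem (FCP)

The *profile* of a schedule in the $n$th system is the measure $n^{-1}\sum_j\delta_{a_j}$. For a finite measure $A$ on $[0,T]$, define the fluid arrivals, idle time and queue length by

$$H(t)=\int\!\!\int_{-\infty}^tp(s,a)\,ds\,A(da),\qquad \iota(t)=\sup_{0\le s\le t}\Big(s-\frac{H(s)}{\bar\mu}\Big)^+,\qquad q(t)=H(t)-\bar\mu t+\bar\mu\iota(t).$$

**Definition 4.4 (FCP).** Minimize, over finite measures $A$ on $[0,T]$,

$$\bar{\mathcal C}(A)=\bar c_w\Big(\int_0^Tq\,dt+\frac{q(T)^2}{2\bar\mu}\Big)+\bar c_i\iota(T)+\bar c_o\frac{q(T)}{\bar\mu}-\bar rH(T).$$

This is the FCP of [15], with an atom at time $0$ allowed.

**Proposition 4.5.** *Under Assumptions 4.1 and 4.2, the FCP has a solution, and every solution is a nonzero finite sum of atoms. If the profiles of a sequence of schedules converge to a measure with infinite support, then their costs exceed the optimal cost by at least a constant multiple of $n$ for large $n$.*

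In particular, equally spaced appointments are suboptimal at first order.

### 4.2 Exactly Optimal Schedules

**Theorem 4.6 (Block optimality).** *Let Assumptions 4.1 and 4.2 hold.*

*(i) Every system has an optimal schedule. There is $K_0<\infty$ such that, for every $n$, every optimal schedule of the $n$th system has at most $K_0$ distinct appointment times.*

*(ii) For every $B$ there is $K_B<\infty$ such that, for every $n$, every stationary schedule with at most $Bn$ patients has at most $K_B$ distinct appointment times.*

Part (ii) covers the case in which the number of patients is prescribed. The theorem is derived from a statement that involves no queue.

**Proposition 4.7.** *Let Assumption 4.2(i) hold. Let $C^n$ be a symmetric measurable function of $m^n\to\infty$ arrival times that changes by at most a constant $M$ when one arrival time is changed. Let $\mathcal C^n(a)$ be its mean under the schedule $a$, and let $a^n$ be stationary for $\mathcal C^n$.*

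*Suppose that $x\mapsto\mathcal C^n(x,a^n_2,\dots,a^n_{m^n})$ converges pointwise, after subtracting constants, to a nonconstant function $g$. Then $g$ is analytic on $[0,T]$, and*

$$\limsup_{n\to\infty}K(a^n)\le2+\sum_{x\in\mathcal S}d(x)<\infty .\tag{1}$$

*Here $d(x)$ is the order of vanishing of $g'$ at $x$, and $\mathcal S$ is the set of limit points of appointment times as $n\to\infty$.*

No nondegeneracy of the critical points of $g$ is required.

#### 4.2.1 Special Case: Normal Unpunctuality

**Theorem 4.8 (Number of blocks).** *Let Assumption 4.1 hold, let $\bar r\le\bar c_o/\bar\mu$, and let $U_j\sim N(0,\sigma^2)$. For all sufficiently small $\sigma$, the FCP has a unique solution, and its number $K^*$ of atoms satisfies*

$$c\,(T/\sigma)^{4/3}\le K^*\le C\,(T/\sigma)^{4/3}$$

*with absolute constants $c,C>0$. For each such $\sigma$ and all sufficiently large $n$, every optimal schedule $a^n$ satisfies*

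$$K^*\le K(a^n)\le K^*+3 .$$

**Remark 4.9.** Blocks are thus on average of order $\sigma(\sigma/T)^{1/3}$ apart, which is less than the spread of the arrivals from one block. The order of limits matters: $n$ grows with $\sigma$ fixed, and we give no explicit threshold for $n$.

#### 4.2.2 Special Case: Laplace Unpunctuality

**Theorem 4.10.** *Let Assumption 4.1 hold, let $\bar r\le\bar c_o/\bar\mu$, and let $U_j$ have density $e^{-|x|/\sigma}/(2\sigma)$. For all sufficiently small $\sigma$, every solution of the FCP equals $\bar\mu\,dt$ on $(T/3,2T/3)$. For each such $\sigma$, optimal schedules satisfy $K(a^n)\to\infty$.*

## 5 Conclusion

In the heavy traffic model of [15], analytic unpunctuality forces exactly optimal schedules to consist of a bounded number of blocks. The QCP, which has one variable per patient, therefore reduces without loss to choosing a bounded number of times and block sizes. Theorems 4.8 and 4.10 establish the contrast between normal and Laplace unpunctuality for centered laws of small scale when $\bar r\le\bar c_o/\bar\mu$. We leave open the leading constant in Theorem 4.8, the count for larger rewards, and the regime in which $T/\sigma$ grows with $n$.

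## A Mathematical Pre-requisites

Let $f$ be the standard normal density and $G\psi=f*\psi$.

**Lemma A.1 (Variation diminishing).** *Let $\psi$ have at most linear growth, be continuous off a finite set, and not vanish almost everywhere.*

*(i) If $\psi$ has $s$ sign changes, then $G\psi$ has at most $s$ real zeros. A nonzero linear combination of $N$ translates of $f$ has at most $N-1$ real zeros. Zeros are counted with multiplicity.*

*(ii) Let $x_1<\dots<x_N$, let the signs $\epsilon_j$ alternate, and suppose $\epsilon_jG\psi(x_j)>b_j\ge0$. Then there are $y_1<\dots<y_N$ with $\epsilon_j\psi(y_j)>b_j$.*

*Proof.* Part (i) is classical [11]. For (ii), let $h=M^{-1/2}$ and round the $x_j$ to $2h\mathbb Z$. Replace $G$ by $M$ iterations of $\psi\mapsto\frac12(\psi(\cdot-h)+\psi(\cdot+h))$. By the central limit theorem the inequalities persist for large $M$.

Undo the averages one at a time, moving each point by $\pm h$ so that its inequality persists. The points differ by multiples of $2h$, so they cannot pass each other. Neighbors cannot meet, because their signs are opposite. ∎

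**Lemma A.2 (Esseen's smoothing inequality).** *If $b$ is bounded and integrable and $b(y)+My$ is nondecreasing, then for every $h>0$,*

$$\sup|b|\le C\Big(\frac Mh+\int_{-h}^h|\hat b(\xi)|\,d\xi\Big).$$

*Proof.* The integral bounds the convolution of $b$ with the Fejér kernel of bandwidth $h$. On one side of a point where $|b|$ is nearly maximal, $|b|$ falls at rate at most $M$. Centering the kernel at distance $C/h$ on that side gives a value of modulus at least $\frac12\sup|b|-C'M/h$. ∎

**Lemma A.3 (cf. [4]).** *A linear combination $\psi$ of $N$ translates of $f$ satisfies $\|\psi\|_\infty\le2N\|\psi\|_1$.*

*Proof.* For fixed $x$, the function $t\mapsto e^{t^2/2}\psi(x+t)$ lies in a translation invariant space of dimension $N$. Let $e_1,\dots,e_N$ be an Auerbach basis of this space in $L^1[0,1]$. Some $t_0\in[0,1]$ has $\sum|e_j(t_0)|\le N$. Hence $|e(t_0)|\le N\|e\|_{L^1[0,1]}$ for every $e$ in the space. Translating gives $|e(0)|\le N\|e\|_{L^1[-1,1]}$. ∎

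## B Mathematical Proofs

### B.1 Symmetric costs

*Proof of Proposition 4.3.* Cauchy's estimates give $\|f^{(j)}\|_1\le C\,j!\,(2/y_0)^j$, and the zeros of $f$ are isolated. This gives (i).

For (ii), the function $\int\varphi(t)f(t-a)\,dt$ is analytic on $\mathbb R$. If it is constant on $[0,T]$, then $\int f(t-a)\,d\varphi(t)=0$ for all $a$. The Fourier transform of $d\varphi$ is entire, and it vanishes near $0$ because $\hat f(0)=1$. So $d\varphi=0$.

In the drift example, (i) holds because the normal density is holomorphic in its parameters as an element of $L^1$. The arrival distribution function is $F_0(6+(t-1.2)w)$, where $F_0$ is the standard normal distribution function and $w=1/(0.2-0.15a)$. If its integral against $d\varphi$ is constant in $w$, then

$$F_0^{(j)}(6)\int(t-1.2)^j\,d\varphi(t)=0\qquad(j\ge1).$$

Consecutive Hermite polynomials have no common zero, so at least one of any two consecutive moments vanishes. Müntz's theorem on $[0.2,1.2]$ gives $d\varphi=0$. ∎

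**Lemma B.1.** *Suppose that $p(\cdot,a)>0$ almost everywhere and that $a\mapsto p(\cdot,a)$ is continuous in $L^1$. Let $\Delta^n$ be uniformly bounded symmetric functions of $m^n\to\infty$ arrival times. In any schedules, replace the densities of a bounded number of patients by densities from a fixed compact subset of $L^1$. Then the mean of $\Delta^n$ changes by $o(1)$.*

*Proof.* It suffices to change one patient at a time and to argue along a subsequence. By the pigeonhole principle we may assume there is $x^\circ$ such that, for each fixed $N$, some $N$ unchanged patients have appointments tending to $x^\circ$. Giving them the density $p^\circ=p(\cdot,x^\circ)$ changes the mean by $o(1)$.

Condition on everyone except these $N$ patients and the patient being changed, whose density is $h$. By symmetry the conditional mean is

$$\mathbb E\Big[\Delta^n(t_0,\dots,t_N,\dots)\,\frac1{N+1}\sum_{j=0}^N\frac{h(t_j)}{p^\circ(t_j)}\Big],$$

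where the $t_j$ are i.i.d. with density $p^\circ$. As $N\to\infty$, the average tends to $1$ in $L^1$. The error is $1$-Lipschitz in $h\in L^1$, so the convergence is uniform on compact sets. Hence the conditional mean is independent of $h$ up to an arbitrarily small error. ∎

*Proof of Proposition 4.7.* Up to constants, the functions converging to $g$ have the form $\int\varphi^n(t)p(t,x)\,dt$ with $|\varphi^n|\le M$. By weak-$*$ compactness so does $g$. Thus $g$ is analytic and the sum in (1) is finite.

Suppose (1) fails. Along a subsequence, choose $1+\sum_{\mathcal S}d(x)$ distinct appointment times in $(0,T)$, each convergent. Some $x^*$ is then the limit of $d+1$ of them, where $d=d(x^*)$. Call them $x^n_0,\dots,x^n_d$ and choose one patient at each. Let $\Psi^n(x_0,\dots,x_d)$ be the cost with these patients rebooked at $x_0,\dots,x_d$, minus the cost with all of them at $0$.

Move them from $0$ one at a time. The $j$th increment is the mean of the bounded symmetric function

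$$\int C^n(t,\cdot)\,\big(p(t,x_j)-p(t,0)\big)\,dt$$

of the other arrival times. The appointments of those other patients differ from $a^n_2,\dots,a^n_{m^n}$ in at most $d+2$ entries. By Lemma B.1,

$$\Psi^n(x_0,\dots,x_d)\to\sum_{j=0}^d\big(g(x_j)-g(0)\big).\tag{2}$$

Up to a constant, $\Psi^n$ is the integral against $\prod_jp(t_j,x_j)$ of a function bounded by $(d+1)M$. Its derivatives of every order are therefore bounded uniformly in $n$. So (2) holds in $C^l([0,T]^{d+1})$ for every $l$.

Let $s_j$ exchange $x_{j-1}$ and $x_j$, and set

$$D_jh(x)=\frac{h(x)-h(s_jx)}{x_{j-1}-x_j}=\int_0^1(\partial_{j-1}h-\partial_jh)\big(\lambda x+(1-\lambda)s_jx\big)\,d\lambda .$$

Each $D_j$ is continuous from $C^l$ to $C^{l-1}$. Applying $D_d\cdots D_1$ to $g'(x_0)$ gives the divided difference $g'[x_0,\dots,x_d]$. Hence

$$D_d\cdots D_1\partial_0\Psi^n(x^n_0,\dots,x^n_d)\to\frac{g^{(d+1)}(x^*)}{d!}\ne0 .$$

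Since the $x^n_j$ are distinct, the left side is a linear combination of values of $\partial_0\Psi^n$ at permutations of $(x_0^n,\dots,x_d^n)$. All these values vanish by symmetry and stationarity. This is a contradiction. ∎

### B.2 The marginal cost of a patient

Unless Assumption 4.2 is invoked, this subsection uses only Assumption 4.1 and the hypotheses on $p$ in Lemma B.1. It therefore also applies to Laplace unpunctuality.

Let $V$ be the workload, $S$ the total admitted work, and $w_j$ the wait of an admitted patient after time $0$. Then

$$\int_0^\infty Q=\sum_j(w_j+\nu_j),\qquad \int_0^\infty V=\sum_j\Big(\nu_jw_j+\frac{\nu_j^2}2\Big).$$

Also $O(T)=V(T)$ and $I(T)=T-S+V(T)$. Given the arrival times, $w_j$ is independent of $\nu_j$. The conditional expected cost is thus the symmetric function

$$C^n=c_w^n\mu^n\,\mathbb E\int_0^\infty V+(c_i^n+c_o^n)\,\mathbb EV(T)-\kappa^nE(T)+c_i^nT,\tag{3}$$

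where $\kappa^n\to\kappa:=\bar r+\bar c_i/\bar\mu>0$.

**Lemma B.2.** *Let the profiles of $a^n$ converge weakly to $A$. Then $\mathcal C^n(a^n)/n\to\bar{\mathcal C}(A)$.*

*Let $\varphi^n(t)$ be the expected cost of an extra arrival at time $t$. It is uniformly bounded, even conditionally on the other arrival times. Along a subsequence, $\varphi^n$ converges pointwise to a function $\varphi$ with the following properties.*

*(a) $\varphi$ is constant on $(-\infty,0]$ and zero on $(T,\infty)$, and $|\varphi|\le\kappa+(\bar c_wA[0,T]+\bar c_i+\bar c_o)/\bar\mu$.*

*(b) $\varphi(t)+\bar c_wt$ is nondecreasing on $[0,T]$, and is constant on each interval where $q>0$.*

*(c) $\varphi(t)=-\kappa$ if $0\le t<T$ and $\iota(s)>\iota(t)$ for all $s\in(t,T]$.*

*Moreover, $\varphi$ is not almost everywhere constant.*

*Proof.* The work arriving by time $t$ has mean tending to $H(t)/\bar\mu$ and variance $O(1/n)$. Since it is monotone and $H$ is continuous, it converges uniformly in probability. Continuity of the Skorokhod map gives $(V,I)\to(q/\bar\mu,\iota)$ on $[0,T]$. Since $S$ converges in $L^2$ and $\int V\le TS+S^2/2$, formula (3) gives the first claim.

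An extra patient who arrives at $t\in[0,T]$ with work $\nu$ raises $V(s)$ by $(\nu-I(s)+I(t))^+$ for $s\ge t$. Let $D(t,s)$ be $\mu^n$ times this quantity. Then

$$\varphi^n(t)=\mathbb E\Big[c_w^n\int_t^\infty D(t,s)\,ds+\frac{c_i^n+c_o^n}{\mu^n}D(t,T)\Big]-\kappa^n .$$

We have $0\le D\le\mu^n\nu$. Since $I(s)-I(t)\ge s-t-S$, we also have $\int_t^\infty D\,ds\le\mu^n\nu(S+\nu/2)$. These estimates give the bounds. They also show that events of vanishing probability determined by the other patients contribute $o(1)$. An arrival before $0$ acts like an arrival at $0$, and an arrival after $T$ has no effect.

Because $D$ increases in $t$, the function $\varphi^n(t)+c_w^nt$ is nondecreasing on $[0,T]$. Helly's theorem gives the subsequence. If $q>0$ on $[t,t']$, then $I(t)=I(t')$ with probability tending to one. On that event the bracket falls by exactly $c_w^n\mu^n\nu(t'-t)$. This proves (b).

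For (c), fix $s\in(t,T]$. For some $\delta>0$, we have $I(s)-I(t)>\delta$ with probability tending to one. On this event $D(t,\cdot)$ vanishes from time $s$ on, unless $\nu>\delta$. Since $\mu^n\mathbb E[\nu;\nu>\delta]\to0$, we get $0\le\varphi(t)+\kappa\le\bar c_w(s-t)$. Let $s\downarrow t$.

Finally, if $A\ne0$ then $q(0)>0$, so $\varphi$ is strictly decreasing just after $0$. If $A=0$, then $\varphi=-\kappa$ on $[0,T)$ and $\varphi=0$ after $T$. ∎

Set

$$g(x)=\int\varphi(t)p(t,x)\,dt .$$

This is the limiting cost of an extra booking at $x$. Deleting a patient is equivalent to giving that patient a density supported after $T$. So if $m^n\to\infty$, Lemma B.1 shows that the cost caused by any one scheduled patient, when booked at $x$, is also $g(x)+o(1)$. The error is uniform in $x$ and in the choice of patient.

*Proof of Theorem 4.6.* If (ii) fails, there are stationary schedules with $m^n\le Bn$ and $K(a^n)\to\infty$. Pass to a subsequence along which Lemma B.2 applies. The functions (3) have bounded differences, and $g$ is nonconstant by Assumption 4.2(ii). This contradicts Proposition 4.7.

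For (i), every patient is admitted with probability at least some $p_0>0$. The $j$th admitted patient who arrived before time $0$ stays for at least $j$ service times. Each patient arrives before $0$ with probability at least some $p_1\in(0,p_0]$, so

$$\mathcal C^n(a)\ge\frac{c_w^n(p_1m)^2}{2\mu^n}-r^nm .$$

The empty schedule costs $c_i^nT$. Hence optimal schedules exist and have $m=O(n)$, and (ii) applies. ∎

*Proof of Proposition 4.5.* Optimal profiles have bounded mass, and every finite measure is a limit of profiles. By Lemma B.2, every limit point of optimal profiles solves the FCP, and the optimal cost divided by $n$ tends to $\min\bar{\mathcal C}$.

Let $A$ be any solution. Choose schedules with profiles tending to $A$. Their excess cost is at most $\epsilon_n^2n$ for some positive $\epsilon_n\to0$. Add or delete single patients for as long as this saves more than $\epsilon_n$. The process stops within $\epsilon_nn$ steps, so the limiting profile is unchanged.

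For the resulting schedules, $g\ge0$. This forces $A\neq0$, since $A=0$ would give $g<0$. Thus $m^n\to\infty$, and considering deletions gives

$$g\ge0\ \text{ on }[0,T],\qquad g=0\ \text{ on }\operatorname{supp}A .\tag{4}$$

Under Assumption 4.2, $g$ is analytic and nonconstant, so $\operatorname{supp}A$ is finite. The last claim follows from Lemma B.2. ∎

For exactly optimal schedules no additions or deletions are needed, and the same argument gives $g=0$ on all of $\mathcal S$.

### B.3 Normalization and preliminary bounds

From now on the unpunctuality is normal or Laplace, $\bar r\le\bar c_o/\bar\mu$, and $\sigma$ is sufficiently small. The letters $C,c$ denote absolute positive constants.

Measure time in units of $\sigma$, fluid in units of $\bar\mu\sigma$, and cost in units of $\bar c_w\bar\mu\sigma^2$. Put $L=T/\sigma$. Let $f$ be the rescaled density and $G\psi=f*\psi$. Up to an additive constant, the cost is

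$$\int_0^Lq+\tfrac12q(L)^2+\kappa_1\iota(L)+\kappa_2q(L),\qquad \kappa_1=\frac{\kappa}{\bar c_w\sigma},\quad\kappa_2\ge0 .\tag{5}$$

Fix a solution $A$ and a function $\varphi$ satisfying (4). Define

$$\alpha(x)=A(-\infty,x]-x,\qquad \beta(x)=\frac{\varphi(\sigma x+)}{\bar c_w\sigma},\qquad u=G\alpha,\qquad v=G\beta .$$

Then $u(x)=H(x)-x$, and $v$ is the rescaled $g$. By Lemma B.2, $\Lambda=d\beta+dx$ is a nonnegative measure on $(0,L)$ supported in $\{q=0\}$. Outside $(0,L)$, the measure $d\beta$ consists of at most an atom at $L$. Let $X=\operatorname{supp}A$ and $Y=\operatorname{supp}\Lambda$.

**Lemma B.3.** *We have $|\alpha|\le C$ on $[0,L]$. In particular, every subinterval of $[0,L]$ of length $C'$ meets $X$.*

*Proof.* Consider Lebesgue measure on $[0,L]$ plus $b\delta_L$. Its function $\alpha_0$ equals $-x$ for $x<0$, zero on $[0,L)$, and $b-(x-L)$ afterwards. Choose $b\in(0,1)$ so that $G\alpha_0(L)=0$.

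Then $G\alpha_0\ge0$ on $[0,L]$. In the normal case this follows from Lemma A.1(i), and in the Laplace case $G\alpha_0=(e^{-x}-e^{x-2L})/2$. Also $\int_0^LG\alpha_0\le C$. So the minimum of (5) is at most $C$.

Hence $\iota(L)\le1$. Since $q'\ge-1$, also $q\le C$, and so $|u|\le C$ on $[0,L]$. Therefore $A$ has bounded mass on unit intervals, which gives $|u-\alpha|\le C$. ∎

**Lemma B.4.** *In the normal case the following hold.*

*(a) $|\beta|\le C$ on $(-\infty,L-1]$, and $\int_{L-1}^L|\beta|\le C$.*

*(b) There is no idling. Thus*

$$u,v\ge0\ \text{ on }[0,L],\qquad u=0\ \text{ on }Y,\qquad v=0\ \text{ on }X.\tag{6}$$

*(c) There are $x_-\in[-1,0]$ and $x_+\in[L,L+1]$ with $|v(x_\pm)|\ge c$.*

*Proof.* (a) Within distance $C$ of any $x\in[0,L]$ there are $a,b\in X\cap(0,L)$ with $b-a\ge1$. The function $v'=f*d\beta$ vanishes at both. Combining the two equations to cancel the atom at $L$ gives

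$$\int f(t-a)\big(1-e^{-(b-a)(L-t)}\big)\,\Lambda(dt)\le1 .$$

So $\min(1,L-t)\Lambda(dt)$ has bounded mass on unit intervals. For $x\le L-1$ it follows that $\int_{-\infty}^Lf(t-a)|\beta(t)-\beta(x)|\,dt\le C$. The equation $v(a)=0$ now bounds $\beta(x)$. The integral bound follows from the bound on $\Lambda$.

(b) By (a) and monotonicity, $\beta\ge-C$ everywhere. If there were idling, Lemma B.2(c) at the last zero of $\iota$ would give $\kappa_1\le C$. This is false for small $\sigma$.

(c) Suppose the claim fails at one endpoint along a sequence with $L\to\infty$. Translate that endpoint to the origin. Along a subsequence, $\alpha\to\alpha_\infty$ almost everywhere, and $\beta\,dx$ converges to a signed measure with bounded variation on unit intervals.

The Gaussian convolution of this measure is entire and vanishes on an interval, so the measure is zero. Thus $\Lambda$ tends to Lebesgue measure on a half-line. By (6), $G\alpha_\infty$ vanishes there, so $\alpha_\infty=0$. But $\alpha_\infty$ has slope $-1$ on the other half-line. ∎

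### B.4 Proof of Theorem 4.8: comparison with the FCP

The functions $u,v$ are entire and nonzero, so $K=|X|$ and $J=|Y|$ are finite. The functions $\alpha$ and $\beta$ have at most $2K+1$ and $2J+1$ sign changes, respectively. By (6), $u$ has at least $2J$ zeros and $v$ has at least $2K-2$. Lemma A.1(i) gives

$$K-1\le J\le K.\tag{7}$$

Since $u(-1)\ge1$ and $|u(z)|\le C(L+|z|)e^{|z|^2/2}$, Jensen's formula also gives the crude bound

$$K\le CL^2.\tag{8}$$

Let $A_1,A_2$ be solutions. Neither idles, so by (5) their average is a solution and $u_1(L)=u_2(L)$. Take $K,J,Y$ for the average. Both $u_1$ and $u_2$ vanish to second order on $Y$, so $u_1-u_2$ has at least $2J+1\ge2K-1$ zeros. But $\alpha_1-\alpha_2$ has at most $K-1$ sign changes. Hence $A_1=A_2$, and $K=K^*$.

Optimal profiles therefore converge to $A$, so $K(a^n)\ge K$ for large $n$. Any subsequence has a further subsequence with a function $g$ vanishing on $\mathcal S$. This $g$ has at most $2J+1\le2K+1$ zeros with multiplicity, and at least $K$ distinct zeros in $[0,T]$. So the sum in (1) is at most $K+1$, and $K(a^n)\le K+3$ for large $n$.

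It remains to show that $K$ is of order $L^{4/3}$.

### B.5 Proof of Theorem 4.8: the upper bound

We first construct test schedules with slowly varying spacing and compute where their fluid queues empty.

**Lemma B.5.** *Let $1/c\le k\le cR$ and $R\le k^4$, with $c$ small, and put $\rho=R/400$. Let $\Phi$ be holomorphic on $|z|<R$ and real on the real axis, with $|\Phi'-k|\le k/10$. There is a function $\Phi_1$, holomorphic on $|z|<\rho$ and real on the real axis, with*

$$\Phi_1'=\Phi'-\tfrac16(\Phi'^3)''+O(k^4R^{-3}+kR^{-2}),\tag{9}$$

*and with the following property. For each $\theta\in\mathbb R$ there is a function $\gamma$ on $\mathbb R$, continuous off a finite set and with $|\gamma|\le C/k$, such that:*

*(a) $x+\gamma(x)$ is nondecreasing. On $|x|<\rho$ it is a step function that jumps only where $\Phi+\theta\in2\pi\mathbb Z$.*

*(b) On $|x|<\rho$, we have $G\gamma<0$ where $\Phi_1+\theta\in2\pi\mathbb Z$, and $G\gamma>0$ where $\operatorname{dist}(\Phi_1+\theta,2\pi\mathbb Z)\ge e^{-ck^2}$.*

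*Proof. Step 1: the first harmonic.* Let $P(z)=\int_{iR/2}^ze^{i\Phi}$. Integrate horizontally and then vertically. We have $0.9ky\le\operatorname{Im}\Phi(x+iy)\le1.1ky$ for $y\geq0$, and $\Phi''=O(k/R)$ along the path. One integration by parts gives

$$P(z)=\frac{e^{i\Phi(z)}}{i\Phi'(z)}\big(1+O(1/(kR))\big),\qquad|z|<R/4 .$$

For $|z|<8\rho$, put $U(z)=\int_{-R/5}^{R/5}f(z-y)P(y)\,dy$. The contraction principle gives a holomorphic solution $\zeta(z)$ of $\zeta=i\Phi'(z+\zeta)$. Move the contour to the horizontal line $y=z+\zeta+t$. The vertical sides contribute $O(e^{-R^2/200})$, which is negligible. On the horizontal line the exponent is

$$\Xi(z)-\tfrac12t^2+O(kt^2/R),\qquad\text{where }\ \Xi=i\Phi(z+\zeta)-\tfrac12\zeta^2 .$$

Hence $U=e^{\Xi}(i\Phi')^{-1}(1+O(k/R))$. Taylor expansion gives $\Xi=i\Phi-\frac12\Phi'^2+O(k^3/R)$ and

$$\Xi'=\zeta=i\Phi'-\Phi'\Phi''-\tfrac i6(\Phi'^3)''+O(k^4/R^3).$$

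Split $\log(-2U)$ into two holomorphic parts, one real and one imaginary on the real axis. This writes $-2U=\mathcal Ee^{i\Phi_1}$, with $\mathcal E>0$ and $\Phi_1$ real on the real axis. Cauchy's estimate gives (9). Moreover,

$$e^{-0.62k^2}\le|\mathcal E(z)|\le e^{-0.38k^2},\qquad|z|<8\rho .$$

*Step 2: the schedule.* Put $\delta=e^{-k^2/10}$ and

$$\eta(z)=(1-\delta)\int_{-\rho}^{\rho}\mathcal E(z+it)f(t)\,dt .$$

Then $|\eta|,|\eta'|\le e^{-0.38k^2}$ on $|z|<6\rho$. The mean value property on circles gives

$$\int_{-2\rho}^{2\rho}f(x-y)\eta(y)\,dy=(1-\delta)\mathcal E(x)+O(e^{-\rho^2/2}),\qquad|x|<\rho .$$

On $[-2\rho,2\rho]$ define

$$\gamma=\eta+2\operatorname{Re}\sum_{j\ge1}e^{ij\theta}P_j,\qquad P_j(z)=\int_{i\rho}^z(1+\eta')e^{ij\Phi}.$$

Take the right-continuous version and extend it by constants. On this interval,

$$P_j=\frac{(1+\eta')e^{ij\Phi}}{ij\Phi'}+O(j^{-2}k^{-1}).$$

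The partial sums of $\sum\sin(jt)/j$ are bounded, so $|\gamma|\le C/k$. As distributions,

$$1+\gamma'=(1+\eta')\sum_{j\in\mathbb Z}e^{ij(\Phi+\theta)}.$$

Poisson summation now gives (a).

*Step 3: the remaining terms.* For $|x|\le2\rho$ and $0\le y\le2k$, integration along the same kind of path gives

$$|P_j(x+iy)|\le\frac{Ce^{-0.9jky}}{jk},\qquad|(P_1-P)(x+iy)|\le Ce^{-0.38k^2-0.9ky}.$$

Moving a Gaussian convolution to height $y$ costs a factor $e^{y^2/2}$, and the vertical sides are negligible. With $y=1.8k$, the terms with $j\ge2$ contribute $O(e^{-1.6k^2})$ in total. With $y=0.9k$, the term $P_1-P$ contributes $O(e^{-0.78k^2})$. Therefore, on $|x|<\rho$,

$$G\gamma=\mathcal E\,\big(1-\delta-\cos(\Phi_1+\theta)+O(e^{-0.16k^2})\big).$$

This proves (b). ∎

The points where $\Phi\in2\pi\mathbb Z$ cut the line into *cells*. For a finite set $X$, let $\operatorname{occ}(X,\Phi)$ be the number of occupied cells, that is, the number of values of $\lfloor\Phi/2\pi\rfloor$ on $X$. Its average over the phase is

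$$\overline{\operatorname{occ}}(X,\Phi):=\frac1{2\pi}\int_0^{2\pi}\operatorname{occ}(X,\Phi+\theta)\,d\theta=1+\sum_{(x,x')}\min\Big(1,\frac{\Phi(x')-\Phi(x)}{2\pi}\Big).\tag{10}$$

The sum runs over the gaps between consecutive points of $X$.

**Lemma B.6.** *In Lemma B.5, suppose also that $\rho>L$ and $k\ge L^{1/3}$. Then*

$$\overline{\operatorname{occ}}(Y,\Phi_1)\le\overline{\operatorname{occ}}(X,\Phi)+2,\qquad\overline{\operatorname{occ}}(X,\Phi_1)\le\overline{\operatorname{occ}}(Y,\Phi)+2 .$$

*Proof.* Fix $\theta$. From the set on the left side, discard the points where $\Phi_1+\theta$ is within $e^{-ck^2}$ of $2\pi\mathbb Z$. By (7) and (8), at most one point is discarded on average. Suppose the remaining points occupy $N\ge2$ cells of $\Phi_1+\theta$. It suffices to show that the set on the right side occupies at least $N-1$ cells of $\Phi+\theta$.

For the first inequality, choose one remaining point of $Y$ in each occupied cell, and a cell boundary between consecutive choices. By (6) and Lemma B.5(b), $u-G\gamma$ has the signs $-,+,\dots,+,-$ at these $2N-1$ points. By Lemma A.1(ii), the same pattern occurs for

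$$\alpha-\gamma=A(-\infty,x]-(x+\gamma(x)).$$

Each of the $N-1$ passages from $-$ to $+$ contains a point of $X$. Between two consecutive such points there is a passage from $+$ to $-$. It lies in $[0,L]$, so it contains a cell boundary of $\Phi+\theta$. Thus $X$ occupies at least $N-1$ cells.

For the second inequality, $v-G\gamma$ has the same pattern, now with its minus signs on $X$. By Lemma B.4(c), $|v-G\gamma|>2\|\gamma\|_\infty$ at $x_\pm$. Attach each of $x_\pm$ to its end of the pattern, replacing the end point if the sign at $x_\pm$ is negative.

Lemma A.1(ii) gives the resulting pattern for $\beta-\gamma$, with $|\beta|>\|\gamma\|_\infty$ at the first and last points. The last point is therefore less than $L$. If the first point is negative, then $\beta-\gamma$ has constant sign on $(-\infty,0]$, and we may move that point to $0$. On $[0,L)$,

$$\beta-\gamma=\beta(0)+\Lambda(0,x]-(x+\gamma(x)),$$

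and we conclude as before. ∎

**Gaps of a given length.** Let $k\ge L^{1/3}$ and $R=C_1\max(L,k)$, with $C_1$ a large absolute constant. Choose

$$\Phi'(z)=k\Big(1-\frac{z^2}{100R^2}\Big)^{1/3},\qquad\text{so that}\qquad(\Phi'^3)''=-\frac{k^3}{50R^2}.$$

Apply Lemma B.5 to obtain $\Phi_1$. Apply it again to $\Phi_1$, with radius $R/400$, to obtain $\Phi_2$. Cauchy's estimate gives $(\Phi_1'^3)''=(\Phi'^3)''+O(k^5/R^4)$. By (9),

$$\Phi'+\frac{k^3}{200R^2}\le\Phi_2'\le2k\qquad\text{on }[0,L].$$

Lemma B.6 gives $\overline{\operatorname{occ}}(X,\Phi_2)-\overline{\operatorname{occ}}(X,\Phi)\le4$. By (10), every gap contributes a nonnegative amount to this difference. A gap with length in $(1/(2k),1/k]$ contributes at least $ck^2/R^2$. The number of such gaps is therefore at most

$$C\,(1+L^2/k^2).\tag{11}$$

**Very short gaps.** By (6), (7) and Rolle's theorem, $u'=f*A-1$ has at least $2K-3$ distinct zeros. Choose $2K-3$ of them, $y_j$. Every $\psi$ in the span of the functions $f(\cdot-y_j)$ satisfies $\int\psi\,dA=\int\psi\,dx$.

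Take two gaps with no common endpoint, of lengths $\ell_1$ and $\ell_2$. Choose $\psi\ne0$ in this span that vanishes at their four endpoints and vanishes doubly at the other $K-4$ points of $X$. These are $2K-4$ conditions, so by Lemma A.1(i) there are no further zeros. Thus $\psi$ has one sign on the two gaps and the opposite sign elsewhere.

Since $\int\psi\,dx=\int\psi\,dA=0$, Lemma A.3 gives

$$\|\psi\|_1\le2(\ell_1+\ell_2)\|\psi\|_\infty\le8K(\ell_1+\ell_2)\|\psi\|_1 .$$

Hence at most two gaps are shorter than $1/(16K)$. By (8), at most two are shorter than $c/L^2$.

**Summation.** At most $L^{4/3}$ gaps are longer than $L^{-1/3}$. Summing (11) over $k=2^jL^{1/3}\le CL^2$ gives

$$K\le CL^{4/3}+C\log L\le C'L^{4/3}.$$

### B.6 Proof of Theorem 4.8: the lower bound

Redefine $\alpha$ and $\beta$ outside $[1,L-1]$ by constant extension. They are now bounded on $\mathbb R$, with $d\alpha,d\beta\ge-dx$, and

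$$|u(x+iy)|+|v(x+iy)|\le Ce^{y^2/2}.$$

On $[L/8,7L/8]$, the relations (6) still hold up to errors $O(e^{-cL^2})$.

**Lemma B.7.** *There are absolute constants $D,h_0$ such that the following hold for $h\ge h_0$.*

*(a) If $|u|+|v|\le e^{-h^2}$ on $[x_0-h,x_0+h]$, then $|\alpha(x_0)|+|\beta(x_0)|\le C/h$.*

*(b) Let $1/h\le\delta\le C$. Suppose that the interval $|x-x_0|\le4D\delta h^4$ lies in $[L/8,7L/8]$ and that $|\beta|\le\delta$ on it. Then $|u(x_0)|+|v(x_0)|\le e^{-h^2}$.*

*Proof.* Translate so that $x_0=0$.

(a) In a half-disc of radius $h$, the arc has harmonic measure at most $1/3$ at $i\xi$ for $|\xi|\le h/4$. The two-constants theorem gives $|v(i\xi)|\le Ce^{-h^2/2}$ there. The Fourier transform of $\beta f$ is $e^{-\xi^2/2}v(i\xi)$, and $d(\beta f)\ge-C\,dx$. Lemma A.2 gives $|\beta(0)|\le C/h$. The argument for $\alpha$ is the same.

(b) Put $\ell=D\delta h^3\ge Dh^2$, $\tau=\ell^{-2}$ and $s=1-\tau$. Define

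$$\chi(x)=e^{-\tau x^2/2},\qquad\chi_1=\chi^{1/s},\qquad\epsilon=e^{-5h^2}+\int\chi|u| .$$

We choose $D$ first and $h_0$ afterwards. The region $|x|>4h\ell$ contributes $O(e^{-6h^2})$ to the weighted real integrals below. So do the errors in (6), since $h^3\le L$.

By (6), $u\,dx=-u\,d\beta$ and $v\,dx=-v\,d\alpha$, up to those errors. Integration by parts and Fubini's theorem give

$$\int\chi u+\int\chi_1v=\int\beta W+O(e^{-6h^2}),\qquad W=(\chi u)'-G(\chi_1\,d\alpha).\tag{12}$$

Let $Z$ be standard normal. The convolution of $\alpha$ with the $N(0,s)$ density, evaluated at $y$, equals $\mathbb E\,u(y+i\sqrt\tau Z)$. Completing the square therefore gives

$$G(\chi_1\,d\alpha)(x)=\sqrt s\,\chi(x)\,\mathbb E\,u'(sx+i\sqrt\tau Z).$$

For $|x|\le4h\ell$ and $|Z|\le4h$, the argument of $u'$ is within $8h/\ell\le1/(2h)$ of $x$. Let $u^*(x)=\max_{|z-x|\le1/h}|u(z)|$. Cauchy's estimates give

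$$|W(x)|\le\frac{Ch^3}{\ell}\chi(x)u^*(x)+Ce^{-7h^2}\chi(x),\qquad|x|\le4h\ell .\tag{13}$$

The function $M(y)=\int|(\chi u)(x+iy)|\,dx$ is even and, by the three-lines theorem, log-convex. It satisfies $M(0)\le\epsilon$ and $M(h)\le e^{2h^2}\le e^{7h^2}\epsilon$. Hence $M(y)\le e^{14}\epsilon$ for $|y|\le2/h$.

For $|x|\le4h\ell$, the modulus of $\chi$ varies by a bounded factor on the disc $|z-x|\le2/h$. By subharmonicity, $\chi(x)u^*(x)$ is at most $C$ times the average of $|\chi u|$ on that disc. Integrating in $x$ gives

$$\int_{|x|\le4h\ell}\chi u^*\le C\epsilon .$$

By (13), the right side of (12) is at most $(C/D)\epsilon+O(e^{-6h^2})$. Choose $D$ with $C/D\le1/2$. Using the nonnegativity in (6), we obtain

$$\int\chi|u|+\int\chi_1|v|\le2e^{-5h^2}.$$

Since $u$ and $v$ are bounded and Lipschitz, $u(0)^2+v(0)^2\le Ce^{-5h^2}$. This proves (b). ∎

Start on $[L/8,7L/8]$ with $\delta=C$, and apply (b) and then (a) for $h=h_0,2h_0,4h_0,\dots$. After the first round we may take $\delta=C/h$, so each round shortens the interval by $O(h^3)$. We can continue until $h$ is of order $L^{1/3}$ while keeping $[L/4,3L/4]$.

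On that interval $|\alpha|\le CL^{-1/3}$. Each atom of $A$ there has mass at most $CL^{-1/3}$, and their total mass is at least $L/2-1$. Hence $K\ge cL^{4/3}$, which completes the proof of Theorem 4.8. ∎

### B.7 Proof of Theorem 4.10

Use the notation of Section B.3 with $f(x)=e^{-|x|}/2$. By Lemmas B.2(a) and B.3, $|\beta|=O(L)$, with a constant depending on $T$ and the limiting parameters.

At any $a\in X\cap[L/8,7L/8]$ we have $v'(a)=0$. The atom of $d\beta$ at $L$ contributes $o(1)$ to this equation, so

$$\int f(t-a)\,|d\beta|(t)\le3 .$$

The tails of $f$ equal $f$, so $v(a)=0$ then gives $|\beta(a)|\le3$. By Lemma B.3, $|\beta|\le C$ on $[L/7,6L/7]$. By Lemma B.2(c), there is no idling on this interval.

Add a constant to $\alpha$ so that $u=q$ there. On $[L/4,3L/4]$ the relations (6) hold, and

$$u-u''=\alpha,\qquad v-v''=\beta .$$

The functions $u,v$ and their first two derivatives are bounded there. Put

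$$B=uv''-u'v'+u''v-uv .$$

Then $dB=-u\,d\beta-v\,d\alpha=(u+v)\,dx$. So $B$ is bounded, continuous and nondecreasing on this interval.

We claim that there is an absolute $\epsilon>0$ such that, for $0<h\le1$,

$$B(x+h)-B(x-h)\le\epsilon h^4\quad\Longrightarrow\quad|B(x)|<h^4 .\tag{14}$$

Under the hypothesis, $\tilde u(t)=h^{-3}u(x+ht)$ has norm at most $\epsilon$ in $L^1[-1,1]$, and $d\tilde u''\le C\,dt$. As $\epsilon\to0$, the function $\tilde u''$ tends to zero in distributions. The one-sided bound makes this convergence locally uniform, and then $\tilde u$ and $\tilde u'$ also tend to zero locally uniformly. The same holds for $v$. Thus $B(x)/h^4\to0$, which proves (14).

Suppose $B(x)>0$ for some $x\in[L/3,2L/3]$, and put $h=\min(1,B(x)^{1/4})$. Since $B(x+h)\ge h^4$, (14) gives

$$B(x+2h)\ge B(x)+\epsilon h^4 .$$

Iterate this step. The values of $B$ grow geometrically until they reach $1$, so the steps up to that point have total length at most $C$. Afterwards $B$ grows linearly and exceeds its bound within a further distance $C$. This is impossible for large $L$. The same argument, run to the left, excludes $B(x)<0$.

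Hence $B=0$ on $[L/3,2L/3]$. It follows that $u=0$ and $\alpha=0$ in the interior of this interval, so $A$ is Lebesgue measure there. In the original units this is $\bar\mu\,dt$.

Every limit point of optimal profiles solves the FCP, and so has infinite support. A weak limit of measures with at most $K$ atoms has at most $K$ atoms. Therefore $K(a^n)\to\infty$. ∎
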